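# A NOISE-ROBUST KV SLOT LAW FOR NEARLY ORTHOGONAL QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A synthetic key value (KV) cache may use keys and values unrelated to the originals, so it is hard to prove that a given cache has no small replacement. We determine the slot count for every table of bounded outputs on $n$ nearly orthogonal queries that must be protected against standard Gaussian noise. Up to a polylogarithmic factor and a small change of tolerance, the count is one plus the least number of outputs left outside a ball whose radius is the tolerance. The queries must have cosines $n^{-\Omega(1)}$ and comparable norms between $C\sqrt{\log n}$ and $\operatorname{polylog} n$. The replacement must keep a bounded output second moment when the queries are scaled toward zero. Its keys, values, biases, and attention mass are otherwise unrestricted, and $n$ may be any fixed power of the head dimension. We also treat whole prefixes without noise. If $L$ unit keys have cosines at most $c/\log^2 L$ and the values are not all equal, then error one fifth of the value diameter on a query ball of polylogarithmic radius requires $\Omega(L/\log^2 L)$ slots. These bounds apply to each individual instance and can be certified in polynomial time.

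## 1 INTRODUCTION

KV compaction replaces a long prefix by a few fitted slots (Eyuboglu et al., 2025; Zweiger et al., 2026). When a fit is poor, either the optimizer or the budget may be at fault. Anonymous (2027) studies certificates that separate these explanations. That work assigns a ray of feasible values to each protected query, and two disjoint rays exclude a single slot. Under rank conditions, every protected query costs one slot until the original group size is reached.

Those certificates have two limits. They concern exact equality, and they never exceed $d_v+1$ slots, where $d_v$ is the value dimension. The second limit is inherent in letting each query choose its own weights. A long-context cache is approximate and has far more than $d_v$ slots. Communication lower bounds reach this range, but they show that some cache in a family is hard. They do not certify the cache in hand.

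We show that the one-slot-per-query rule returns at large scale, up to logarithms, when protection must survive noise. Take $n$ nearly orthogonal queries of polylogarithmic norm. Unless its output becomes large on weaker versions of these queries, an $m$-slot cache can change its mean response appreciably on only $m\operatorname{polylog} n$ of them. It gives essentially one default answer on the others. No pattern in the desired outputs helps, even when the outputs are single bits generated by a short program.

The proof must handle two mechanisms. Large keys can divide query space into sharp cells. Large values can cancel and imitate polynomials of high degree. We first use convexity to make the softmax denominator locally trivial. A coupling then moves almost every noisy query, with little change in its law, into a region where this applies. Inside that region the cache is a sum of $m$ exponentials, and a dimension count limits the directions that it can detect.

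- We prove a response bound for arbitrary synthetic caches on nearly orthogonal noisy queries (Theorem 2).
- We derive a two-sided slot law under the assumptions in the abstract (Theorem 3). Disjoint two-query conflicts add up, and a greedy matching estimates the count (Corollary 4).
- For prefixes with nearly orthogonal keys, we give a polynomial-size random protected set that witnesses the bound (Theorem 5). On a full query ball, one deviating value already forces $\Omega(L/\log^2L)$ slots (Theorem 6).

## 2 Related work

Rank arguments give lower bounds for particular instances. Besides the ray certificates of Anonymous (2027), Wang et al. (2023) construct $n<d$ examples that need $n$ prompt tokens. Usami et al. (2026) show that exact fusion of attention heads can need exponentially many slots, and they use output rank for finite-query certificates. Our bounds allow constant error and remain nearly linear for scalar values.

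Space lower bounds for approximate attention are worst-case or minimax statements (Haris & Onak, 2025; Liberty et al., 2026; Chen et al., 2026a; Haverbeck et al., 2026). Meyer et al. (2025) count the outputs reachable by bounded prompts. Chen et al. (2026b) use a nearly orthogonal instance close to ours, but their bound covers only reweighted subsets of the original slots. We allow new keys and values of any size. Table 1 compares these scopes.

**Table 1:** Lower bounds on cache size.

| Work | Instances | Replacement | Scope |
|---|---|---|---|
| Anonymous (2027) | given cache | synthetic slots | exact, at most $d_v+1$ slots |
| Liberty et al. (2026) | worst case | any sketch | approximate |
| Chen et al. (2026b) | constructed cache | weighted subset | approximate |
| This work | every nearly orthogonal instance | synthetic slots | approximate, up to polylogarithms |

Several ingredients are standard. Counting dimensions against nearly orthogonal high-degree functions is used for depth separation and random features (Daniely, 2017; Yehudai & Shamir, 2019). The Hermite correlation bound is familiar from statistical query lower bounds (Diakonikolas et al., 2017). Lemma 8 is a Gaussian form of the inscribed inertia ellipsoid bound (Kannan et al., 1995). Theorem 6 uses the approximate rank of set disjointness (Razborov, 2003; Sherstov, 2011). Sanford et al. (2023) apply disjointness to attention by dividing the tokens between two parties, whereas we divide the query. The new step is to remove an unknown softmax denominator so that these linear arguments apply.

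## 3 Robust representations for finite query sets

### 3.1 Setting and dominance cells

We consider one head. An $m$-slot cache has keys $w_j\in\mathbb R^{d_k}$, values $c_j\in\mathbb R^{d_v}$, and biases $\beta_j\in\mathbb R$. It computes

$$g(q)=\frac{\sum_{j=1}^m e^{s_j(q)}c_j}{\sum_{j=1}^m e^{s_j(q)}},\qquad s_j(q)=w_j\cdot q+\beta_j. \tag{1}$$

Any unchanged tokens count among the $m$ slots. Slots with equal keys can be merged without changing $g$, so we assume distinct keys. Logarithms are natural, $c$ and $C$ denote absolute positive constants, and $\xi$ has the standard Gaussian law $\gamma$ on $\mathbb R^{d_k}$. An affine change of query coordinates is absorbed by the keys and biases. Our noise results therefore also apply after centering and whitening.

The *dominance cell* of slot $j$ is

$$P_j=\{q:s_j(q)\ge s_i(q)\text{ for all }i\}.$$

The cells are convex, cover query space, and overlap in null sets. An *$m$-term exponential sum* is a function $v\mapsto\sum_{i=1}^m e^{a_i\cdot v}b_i$ with vector coefficients $b_i$.

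**Lemma 1 (Local removal of the denominator).** *For every $b\in P_j$ there is an $m$-term exponential sum $h_b$ with the following property. If $0<\theta\le1$ and $b\pm v/\theta\in P_j$, then*

$$h_b(v)=\lambda(v)\,g(b+v),\qquad |\log\lambda(v)|\le\theta\log m. \tag{2}$$

On $P_j$, the denominator is within a factor $m$ of its largest term. The logarithm of this factor is convex, so it changes slowly away from the boundary. Appendix B.1 gives the proof.

### 3.2 From one cell to a response bound

Let $n\ge3$, $\rho\ge1$, and let $p\ge1$ be an integer. Nonzero queries $q_1,\dots,q_n$ are *$(\rho,p)$-separated* if

$$\|q_r\|\le\rho,\qquad \frac{|q_r\cdot q_s|}{\|q_r\|\|q_s\|}\le n^{-1/p}\quad(r\ne s). \tag{3}$$

Random directions have cosines $O(\sqrt{\log n/d_k})$. A constant $p$ thus allows $n$ to be any fixed power of $d_k$.

**Theorem 2 (Response bound).** *There is an absolute constant $C_0$ with the following property. Let the queries be $(\rho,p)$-separated, let $0<\delta<1$, and let $g$ be any cache with*

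$$m\le n\left(\frac{\delta^2}{C_0\rho\log n}\right)^{20p}. \tag{4}$$

*Let $\mathcal G$ be a measurable set with $\Pr(tq_r+\xi\notin\mathcal G)\le n^{-6}$ for all $r$ and $t\in[0,1]$. Put $\tilde g=g\mathbf 1_{\mathcal G}$ and*

$$B^2=\sup_{0\le t\le1}\frac1n\sum_r\mathbb E\|\tilde g(tq_r+\xi)\|^2.$$

*Then*

$$\frac1n\sum_r\big\|\mathbb E\tilde g(q_r+\xi)-\mathbb E\tilde g(\xi)\big\|\le\delta B. \tag{5}$$

The main case is $\mathcal G=\mathbb R^{d_k}$. The exceptional set is needed only for sampled protected sets in Section 4. Neither head dimension nor any parameter norm appears in the bound.

All translates of an $m$-term exponential sum have coordinates in one $m$-dimensional function space. After Gaussian smoothing, the $p$th difference along $q_r$ is an inner product with a test function of Hermite degree at least $p$. These $n$ tests are nearly orthogonal, so the space correlates with few of them. The lower differences are small at the common starting point. Summing differences then shows that the response is almost constant along most queries. Appendices B.2 to B.4 prove this and transfer it to softmax attention.

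### 3.3 Robust slot law

Fix desired outputs $O_1,\dots,O_n$ in the unit ball. Let $m^\star(\varepsilon)$ be the least size of a cache satisfying, for every $r$,

$$\mathbb E\|g(q_r+\xi)-O_r\|^2\le\varepsilon^2,\qquad \sup_{0\le t\le1}\mathbb E\|g(tq_r+\xi)\|^2\le4. \tag{6}$$

The minimum is infinite if no such cache exists. The second condition is *stability*. It holds if the synthetic values have norm at most 2. It also holds, with no bound on the values, if $g$ has root-mean-square error at most 1 on these weaker queries against an original cache with values in the unit ball.

Define the *exception count*

$$K_O(\varepsilon)=\min_{o\in\mathbb R^{d_v}}\#\{r:\|O_r-o\|>\varepsilon\}. \tag{7}$$

**Theorem 3 (Robust slot law).** *Let the queries be $(\rho,p)$-separated. For all outputs in the unit ball, $\varepsilon\ge0$, and $0<\delta<1$,*

$$m^\star(\varepsilon)\ge\frac{K_O(\varepsilon+\delta)}{(C\rho\log n/\delta^2)^{20p}}. \tag{8}$$

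*If also $\|q_r\|\ge\rho/2$, the absolute cosines are at most $1/8$, and $\rho\ge C\sqrt{\log(n/\delta)}$, then*

$$m^\star(\varepsilon+\delta)\le K_O(\varepsilon)+1. \tag{9}$$

For fixed $p,\delta$ and polylogarithmic $\rho$, the denominator in Equation 8 is polylogarithmic. The upper bound uses one default slot and one slot per exception. The lower bound applies Theorem 2 to the queries whose desired outputs are far from $\mathbb Eg(\xi)$.

**Corollary 4 (Two-query conflicts add up).** *Under all the assumptions of Theorem 3, choose a maximal family of disjoint pairs $\{a,b\}$ with $\|O_a-O_b\|>2(\varepsilon+\delta)$. If it has $M$ pairs, then*

$$m^\star(\varepsilon)\ge\frac{M}{(C\rho\log n/\delta^2)^{20p}},\qquad m^\star(2\varepsilon+3\delta)\le2M+1.$$

The query Gram matrix and the matching form a certificate computable in $O(n^2(d_k+d_v))$ operations. For balanced scalar outputs $\pm1$ and $\varepsilon+\delta<1$, the matching has $n/2$ pairs. A ray certificate for scalar outputs cannot exceed two slots.

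Some logarithmic loss is necessary. For binary outputs, fixed $p$, and query norm $2\log n$, summing directions with a common label saves a factor of order $\log n$. Appendix B.5 verifies this and proves the slot law.

## 4 WHOLE PREFIX CERTIFICATES

Let $f$ be the attention map of an original prefix with unit keys $k_1,\dots,k_L$, values $v_1,\dots,v_L$, and zero biases. Write $K_V$ for the exception count of its values. A *cue of maximum strength $\rho$* is a random query $t\rho k_r+\xi$, where $r$ and $t\in[0,1]$ are uniform and independent of each other and of $\xi$.

**Theorem 5 (Finite witness set).** *Fix $p\ge1$ and $\varepsilon,\delta,\eta\in(0,1)$, and let $L$ be sufficiently large. Suppose $|k_r\cdot k_s|\le L^{-1/p}$ for $r\ne s$ and $\|v_r\|\le1$. Protect $(L(d_k+d_v))^C$ independent cues of maximum strength $(1+\eta)\log L$. With probability at least $1-1/L$, every cache within $\varepsilon$ of $f$ on all protected queries has at least*

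$$K_V(\varepsilon+\delta)/(\log L)^{40p+1}$$

*slots. At maximum strength $(1-\eta)\log L$, one slot has mean squared error $o(1)$ on a random cue.*

No stability assumption is needed here, because the protected set contains the weak cues. The noise changes each original logit by a standard normal variable. The lower bound begins at the strength where one token can outweigh the rest of the prefix.

The theorem covers caches with almost no information content. For a prime $s$ and fixed $a$, take the normalized indicators of the graphs of polynomials of degree below $a$ over $\mathbb F_s$ (DeVore, 2007). These are $L=s^a$ keys in dimension $s^2$, with cosines at most $(a-1)/s$. Assign values $\pm1$ by the parity of the constant coefficient. Two integers describe this cache, yet it needs $L/\operatorname{polylog}L$ slots at every fixed tolerance below 1.

Queries that address several tokens give a stronger obstruction. It requires weaker separation and only one deviating value.

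**Theorem 6 (Query ball certificate).** *Let $L$ be sufficiently large. Suppose $|k_r\cdot k_s|\le c/\log^2L$ for $r\ne s$, and let the values have diameter $D>0$. Every cache satisfying*

$$\|g(q)-f(q)\|\le D/5\qquad\text{for all }\|q\|\le C\log^2L\,\log\log L$$

*has at least $cL/\log^2L$ slots.*

If there are fewer slots, one dominance cell contains retrieval queries for a large multiple of $\log^2L$ keys. It then contains their convex hull. Inside this hull, Lemma 1 turns the cache into a low-rank approximation of set disjointness, which is impossible. Appendix B.7 gives the proof.

The constant $1/5$ cannot be raised to $1/4$. Give two keys the values $\pm1$ and all other keys the value zero. Retaining these two keys with values $\pm1/2$ has error at most $1/2=D/4$ everywhere.

## 5 Discussion

The slot law limits where large savings can come from. On nearly orthogonal noisy queries, a stable synthetic cache gains at most a polylogarithmic factor over storing the exceptions. Larger savings must use correlations among queries, much smaller noise, or a guarantee that omits some queries.

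The assumptions are substantive. Noise has unit variance in every direction, so in high dimension its Euclidean norm exceeds that of a protected query. We do not know whether stability can be removed from Theorem 3. The exponents are not optimized, and the bounds are asymptotic. We make no claim that they are numerically informative for current models, or that trained keys satisfy the separation conditions. The results concern one head with dot-product scores. They do not determine the exact whole-prefix minimum for a known trace.

## 6 Conclusion

For nearly orthogonal queries of polylogarithmic norm, stable protection against Gaussian noise costs one slot per exceptional output, up to polylogarithms. For nearly orthogonal keys, uniform accuracy on a modest query ball needs all but a logarithmic factor of the slots, with the explicit loss $O(\log^2L)$. Both statements hold instance by instance and extend beyond the head dimension. A slot law for correlated queries remains open.

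## A Appendix map

1. Appendices B.1 to B.3 prove the lemmas on denominators, exponential sums, and convex cells.
2. Appendix B.4 combines them to prove the response bound.
3. Appendix B.5 proves the slot law and its certificate.
4. Appendices B.6 and B.7 prove the whole-prefix results.

## B Complete proofs

### B.1 Removing the denominator

*Proof of Lemma 1.* Let $\phi(q)=\log\sum_i e^{s_i(q)-s_j(q)}$. This function is convex and takes values in $[0,\log m]$ on $P_j$. Since $b\pm v=(1-\theta)b+\theta(b\pm v/\theta)$,

$$\phi(b\pm v)-\phi(b)\le\theta\log m.$$

These two differences have nonnegative sum by convexity, so each has absolute value at most $\theta\log m$. Take

$$h_b(v)=e^{-\phi(b)}\sum_i e^{s_i(b+v)-s_j(b+v)}c_i,\qquad \lambda(v)=e^{\phi(b+v)-\phi(b)}.\qquad\square$$

### B.2 Responses of exponential sums

Throughout this subsection, $y\sim\gamma$ and $\|\cdot\|_2$ is the $L^2(\gamma)$ norm.

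**Lemma 7.** *Let $u_1,\dots,u_n$ be unit vectors with $|u_r\cdot u_s|\le\mu$ for $r\ne s$. Let $J\ge p\ge1$ be integers with $n\mu^p\le1$ and $2J\sqrt\mu\le1$. Let $a_r\in[0,1/p]$, let $h$ be an $m$-term exponential sum, and let $\gamma(\Omega^c)\le n^{-2}$. Define*

$$h_{r,i}(y)=h(y+ia_ru_r),\qquad H_r(i)=\mathbb E[\mathbf 1_\Omega h_{r,i}].$$

*If $\|\mathbf 1_\Omega h_{r,i}\|_2\le M$ for every $r$ in a set $R$ and every $0\le i\le J$, then*

$$\frac1n\sum_{r\in R}\|H_r(J)-H_r(0)\|\le CM\left(J\sqrt\mu+(2J)^p\sqrt{m/n}\right). \tag{10}$$

*Proof.* Write $E_v(y)=e^{v\cdot y-\|v\|^2/2}$. For $\|v\|\le1$, we have $\|E_v\|_2\le\sqrt e$.

We first express differences as inner products. Let $r\in R$, $0\le b\le p$, $i+b\le J$, and $v=ba_ru_r$. A Gaussian shift gives

$$H_r(i+b)=\mathbb E[\mathbf 1_{\Omega+v}\,h_{r,i}E_v].$$

Replace $\Omega+v$ by $\Omega$. By Cauchy–Schwarz, the contribution of $\Omega\setminus(\Omega+v)$ has norm at most

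$$M\big(\mathbb E[E_v^2\mathbf 1_{\Omega^c+v}]\big)^{1/2}=M\big(e^{\|v\|^2}\mathbb E[E_v\mathbf 1_{\Omega^c}]\big)^{1/2}\le e^{3/4}M/\sqrt n.$$

For $(\Omega+v)\setminus\Omega$, shift back and use the bound on $h_{r,i+b}$. This contribution is at most $M\Pr(y+v\notin\Omega)^{1/2}\le e^{1/4}M/\sqrt n$.

Let $\Delta$ be the forward difference in $i$. For $1\le k\le p$, put

$$\psi_{r,k}=\sum_{b=0}^k(-1)^{k-b}\binom kb E_{ba_ru_r}.$$

The preceding estimates give, for $i+k\le J$,

$$\big\|\Delta^kH_r(i)-\mathbb E[\mathbf 1_\Omega h_{r,i}\psi_{r,k}]\big\|\le4\cdot2^kM/\sqrt n. \tag{11}$$

Next we bound the Gram matrix of the tests. The Hermite expansion is $E_{au}(y)=\sum_l a^l\mathrm{He}_l(u\cdot y)/l!$. A $k$th difference annihilates polynomials of degree below $k$, so $\psi_{r,k}$ contains only degrees $l\ge k$. Also,

$$\mathbb E[\mathrm{He}_l(u\cdot y)\mathrm{He}_{l'}(u'\cdot y)]=\mathbf 1_{l=l'}\,l!\,(u\cdot u')^l.$$

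Hence $\|\psi_{r,k}\|_2^2\le e4^k$ and $|\langle\psi_{r,k},\psi_{s,k}\rangle|\le e4^k\mu^k$ for $r\ne s$. Bounding the row sums of the Gram matrix shows that every scalar $F\in L^2(\gamma)$ satisfies

$$\sum_r\langle F,\psi_{r,k}\rangle^2\le e4^k(1+n\mu^k)\|F\|_2^2. \tag{12}$$

At $i=0$, the function $h_{r,0}=h$ does not depend on $r$. Apply Equation 12 to each coordinate of $\mathbf 1_\Omega h$ and sum. With Equation 11 and Cauchy–Schwarz, this gives

$$\frac1n\sum_{r\in R}\|\Delta^kH_r(0)\|\le C2^kM(\mu^{k/2}+n^{-1/2}). \tag{13}$$

For the top difference, let $\mathcal V$ be the span of the $m$ exponentials in $h$, each multiplied by $\mathbf 1_\Omega$. Let $T$ be the orthogonal projection onto $\mathcal V$. Every coordinate of every $\mathbf 1_\Omega h_{r,i}$ lies in $\mathcal V$, so

$$\|\mathbb E[\mathbf 1_\Omega h_{r,i}\psi_{r,p}]\|\le M\|T\psi_{r,p}\|_2.$$

Applying Equation 12 to an orthonormal basis of $\mathcal V$ gives $\sum_r\|T\psi_{r,p}\|_2^2\le2e4^pm$. Therefore

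$$\frac1n\sum_{r\in R}\max_{0\le i\le J-p}\|\Delta^pH_r(i)\|\le C2^pM\sqrt{m/n}. \tag{14}$$

Finally, use the discrete Taylor formula

$$H_r(J)-H_r(0)=\sum_{k=1}^{p-1}\binom Jk\Delta^kH_r(0)+\sum_{i=0}^{J-p}\binom{J-1-i}{p-1}\Delta^pH_r(i).$$

The weights in the last sum total $\binom Jp$. Equations 13 and 14, together with $\binom Jk\le J^k/k!$ and $2J\sqrt\mu\le1$, prove Equation 10. $\square$

### B.3 Width of a convex cell

A cell of substantial Gaussian measure can be thin, but only in a few directions.

**Lemma 8.** *Let $P$ be convex with $\gamma(P)\ge n^{-2}$, and put $\ell=\log n$. There are a point $\bar x$ and an orthogonal projection $\Pi$ with*

$$\|\bar x\|\le2\sqrt\ell,\qquad\dim\ker\Pi\le7\ell,$$

*such that every affine function $A(x)=a\cdot x+a_0$ that is nonnegative on $P$ satisfies $A(\bar x)\ge\|\Pi a\|/2$.*

*Proof.* Let $\nu$ be $\gamma$ conditioned on $P$. Let $\bar x$ and $\Sigma$ be its mean and covariance, with eigenvalues $\lambda_i$. A Gaussian maximizes entropy at fixed covariance, so

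$$2\ell\ge\mathrm{KL}(\nu\|\gamma)\ge\tfrac12\|\bar x\|^2+\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).$$

Every summand is nonnegative, and each eigenvalue below $1/4$ contributes more than $0.31$ to the right side. Let $\Pi$ project onto the remaining eigenspaces. This proves the first two bounds.

Under $\nu$, the variable $A(x)$ is nonnegative and log-concave. Such a variable satisfies $\mathbb EA^2\le2(\mathbb EA)^2$ (Karlin et al., 1961). Its mean is therefore at least its standard deviation, and

$$A(\bar x)\ge\sqrt{a^\top\Sigma a}\ge\|\Pi a\|/2.\qquad\square$$

### B.4 Proof of the response bound

*Proof of Theorem 2.* If $B=0$, then $\tilde g=0$ almost everywhere. Assume $B>0$, and put

$$\ell=\log n,\qquad\alpha=\frac{\delta^2}{C_0\rho\ell},\qquad\mu=n^{-1/p},\qquad u_r=q_r/\|q_r\|.$$

Since $1\le m\le n\alpha^{20p}$, we have $\mu\le\alpha^{20}$, $1/n\le\alpha^{20}$, and $p\le\ell$. Define

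$$\tau=\alpha^3,\qquad\sigma=\frac{\sqrt{1-\tau^2}}{1-\alpha},\qquad J=\lceil p\rho/\tau\rceil,\qquad\kappa=50\alpha\ell.$$

For large $C_0$, we have $1\le\sigma\le2$, $2J\le\alpha^{-4}$, $J+1\le n$, and $\kappa\le1$.

**Step 1: Move into the cell.** Draw independent $x,y\sim\gamma$, and let $j$ be the index with $\sigma x\in P_j$. Call $j$ *large* if $\gamma(P_j/\sigma)\ge n^{-2}$. The selected index is large with probability at least $1-1/n$. For each large $j$, apply Lemma 8 to $P_j/\sigma$ to obtain $\bar x_j$ and $\Pi_j$. Set

$$b=\sigma\big((1-\alpha)x+\alpha\bar x_j\big).$$

The affine function $s_j-s_i$ is nonnegative on $P_j$, so

$$s_j(b)-s_i(b)\ge\frac\alpha2\|\Pi_j(w_j-w_i)\|\qquad\text{for all }i. \tag{15}$$

Let $\mathcal A_j$ consist of the normalized nonzero vectors $\Pi_j(w_j-w_i)$ and an orthonormal basis of $\ker\Pi_j$. It has at most $m+7\ell$ elements. Equation 15 gives

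$$|a\cdot v|\le\alpha^2/2\ \text{ for all }a\in\mathcal A_j\quad\Longrightarrow\quad b\pm\Pi_jv/\alpha\in P_j. \tag{16}$$

**Step 2: Discard aligned queries.** Call $r$ *free for $j$* if $|a\cdot u_r|\le\alpha^3$ for all $a\in\mathcal A_j$. Suppose one unit vector $a$ violates this for $k\ge1$ indices. Summing the corresponding $u_r$ with suitable signs gives $k^2\alpha^6\le k+k^2\mu$, so $k\le2\alpha^{-6}$. The fraction of indices that are not free is thus at most

$$2\alpha^{-6}(m+7\ell)/n\le\alpha. \tag{17}$$

**Step 3: Construct probes with nearly the correct law.** For large $j$, free $r$, and $0\le i\le J$, put $t=i/J$ and

$$X_{r,i}=b+\Pi_j(\tau y+tq_r)=tq_r+z+Y,$$

where

$$z=\alpha\sigma\bar x_j-t(I-\Pi_j)q_r,\qquad Y=\sqrt{1-\tau^2}\,x+\tau\Pi_jy.$$

The vector $z$ depends only on $j,r,i$. Freeness gives

$$\|z\|\le4\alpha\sqrt\ell+\rho\alpha^3\sqrt{7\ell}\le5\alpha\sqrt\ell.$$

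Consider three conditions:

- (a) $|a\cdot y|\le4\sqrt\ell$ for every $a\in\mathcal A_j$.
- (b) $z\cdot Y\le4\sqrt\ell\,\|z\|$.
- (c) $X_{r,i}\in\mathcal G$.

Under (a), we have $|a\cdot(\tau y+tq_r)|\le\alpha^3(4\sqrt\ell+\rho)\le\alpha^2/2$. Equation 16 and Lemma 1 then give

$$X_{r,i}\in P_j,\qquad h_b(X_{r,i}-b)=\lambda g(X_{r,i}),\qquad|\log\lambda|\le\alpha\ell. \tag{18}$$

Now fix a large index $j$, and let $x,y$ vary without conditioning on the cell of $\sigma x$. Then $Y$ is centered Gaussian with covariance $I-\tau^2(I-\Pi_j)\preceq I$. Condition (b) fails with probability at most $n^{-8}$. Wherever (b) holds, the density of $tq_r+z+Y$ relative to $N(tq_r,I)$ is at most

$$\exp\big(7\ell\tau^2+z\cdot Y+\|z\|^2/2\big)\le1+\kappa.$$

Requiring also that $\sigma x\in P_j$ and that (a) holds only reduces this measure. By Equation 18, it also confines the measure to $P_j$. Different cells overlap in null sets, so summing over $j$ incurs no further factor. For every measurable $S$,

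$$\Pr\big(j\text{ large},\ r\text{ free},\ \text{(a)},\ \text{(b)},\ X_{r,i}\in S\big)\le(1+\kappa)\Pr(tq_r+\xi\in S). \tag{19}$$

For $x$ with large index, let $\Omega_x$ be the set of $y$ for which (a), (b), and (c) hold for all free $r$ and all $i$. Use a Gaussian tail bound for (a), a union bound over $j,r,i$ for (b), and Equation 19 for (c). This yields

$$\Pr(j\text{ large},\ y\notin\Omega_x)\le n^{-6}+mn(J+1)n^{-8}+2n(J+1)n^{-6}\le n^{-3}.$$

Call $x$ *good* if its index is large and $\gamma(\Omega_x^c)\le n^{-2}$. By Markov's inequality, $x$ is good with probability at least $1-2/n$.

**Step 4: Apply the dimension count.** For good $x$, let $R_x$ contain the free indices $r$ such that

$$\mathbb E_y[\mathbf 1_{\Omega_x}\|g(X_{r,i})\|^2]\le\alpha^{-6}B^2\qquad\text{for all }0\le i\le J.$$

By Equation 19 and Markov's inequality, this requirement discards at most a fraction $2(J+1)\alpha^6\le\alpha$ of the pairs $(x,r)$.

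Fix a good $x$. Apply Lemma 7 to $h(y)=h_b(\tau\Pi_jy)$, with $\Omega=\Omega_x$, $R=R_x$, and $a_r=\|q_r\|/(\tau J)\le1/p$. Here $h_{r,i}(y)=h_b(X_{r,i}-b)$, so Equation 18 allows $M=2\alpha^{-3}B$. We obtain

$$\frac1n\sum_{r\in R_x}\|H_r(J)-H_r(0)\|\le C\alpha^{-3}B\big(\alpha^{-4}\alpha^{10}+\alpha^{-4p}\alpha^{10p}\big)\le C\alpha^3B. \tag{20}$$

**Step 5: Return to the original query law.** Let $\mathcal E_r$ be the event that $x$ is good, $r\in R_x$, and $y\in\Omega_x$. The preceding bounds give

$$\frac1n\sum_r\Pr(\mathcal E_r^c)\le2/n+2\alpha+n^{-2}\le\kappa.$$

For $i\in\{0,J\}$, let $\varphi$ be the density of the subprobability law of $X_{r,i}$ on $\mathcal E_r$, relative to $N(tq_r,I)$. Equation 19 gives $0\le\varphi\le1+\kappa$, and $\mathbb E\varphi=\Pr(\mathcal E_r)$. Hence

$$\mathbb E(\varphi-1)^2\le\mathbb E|\varphi-1|\le2\kappa+\Pr(\mathcal E_r^c).$$

On $\mathcal E_r$, we have $g(X_{r,i})=\tilde g(X_{r,i})$. Cauchy–Schwarz therefore gives

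$$\frac1n\sum_r\big\|\mathbb E[\mathbf 1_{\mathcal E_r}g(X_{r,i})]-\mathbb E\tilde g(tq_r+\xi)\big\|\le\sqrt{3\kappa}\,B.$$

By Equations 18 and 19, replacing $g(X_{r,i})$ with $h_b(X_{r,i}-b)$ adds at most $C\alpha\ell B$. Average Equation 20 over $x$ and use these comparisons at $i=0$ and $i=J$. The left side of Equation 5 is at most

$$\big(2\sqrt{3\kappa}+C\alpha\ell+C\alpha^3\big)B.$$

Since $\alpha\ell\le\delta^2/C_0$, this is at most $\delta B$ for large $C_0$. $\square$

### B.5 The slot law and its certificate

*Proof of Theorem 3.* Suppose $g$ satisfies Equation 6. Put $o=\mathbb Eg(\xi)$ and

$$R=\{r:\|O_r-o\|>\varepsilon+\delta\}.$$

Then $|R|\ge K_O(\varepsilon+\delta)$. If $|R|<3$, Equation 8 follows from $m\ge1$. Otherwise, the queries indexed by $R$ are $(\rho,p)$-separated, and stability gives $B\le2$ for this family. Every $r\in R$ satisfies

$$\|\mathbb Eg(q_r+\xi)-o\|>\delta\ge(\delta/2)B.$$

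The conclusion of Theorem 2 fails for this family with parameter $\delta/2$. Thus $m>|R|/(4C_0\rho\log n/\delta^2)^{20p}$, which proves Equation 8.

For Equation 9, choose $o$ attaining $K_O(\varepsilon)$. Projection onto the unit ball increases no distance to an output, so assume $\|o\|\le1$. Use a default slot with score zero and value $o$. For each exception $r$, use value $O_r$ and score $\Lambda(u_r\cdot q-\rho/4)$, where $u_r=q_r/\|q_r\|$.

Except with probability $2ne^{-\rho^2/512}\le\delta^2/8$, all $|u_s\cdot\xi|$ are at most $\rho/16$. In that event,

$$u_r\cdot(q_r+\xi)\ge7\rho/16,\qquad u_s\cdot(q_r+\xi)\le3\rho/16\quad(s\ne r).$$

As $\Lambda\to\infty$, the output on this event tends uniformly to $O_r$ for an exception and to $o$ otherwise. For large finite $\Lambda$, each mean squared error is at most $\varepsilon^2+\delta^2$. All values lie in the unit ball, so stability holds. $\square$

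*Proof of Corollary 4.* A ball of radius $\varepsilon+\delta$ misses an output from each pair, so $K_O(\varepsilon+\delta)\ge M$. By maximality, the unmatched outputs lie within $2(\varepsilon+\delta)$ of one another. Hence $K_O(2\varepsilon+2\delta)\le2M$. Apply Theorem 3. $\square$

We now verify the logarithmic saving claimed in Section 3.3. Let $p$ be fixed, let $n$ be large, and take $q_r=\rho u_r$ with $\rho=2\log n$ and $O_r=\pm1$. Divide each label class into groups of size at most $b=\lfloor\rho^2/(128\log n)\rfloor$, using at most $n/b+2$ groups. For a group $S$, put $w_S=\sum_{r\in S}u_r$.

Since $bn^{-1/p}\le1/4$, we have $\|w_S\|^2\le2b$. The product $w_S\cdot q_r$ is at least $3\rho/4$ for $r\in S$ and at most $\rho/4$ otherwise. All $|w_S\cdot\xi|$ are below $\rho/4$ except with probability $2ne^{-\rho^2/(64b)}\le2/n$. Large multiples of the keys $w_S$, with the group labels as values, give a stable cache with $O(n/\log n)$ slots and error $o(1)$.

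### B.6 Proof of the finite witness theorem

We use two published results. A set family with $W$ real parameters, decided by at most $T$ arithmetic operations, exponentials, and comparisons, has VC dimension $O(W^2T^2)$ (Karpinski & Macintyre, 1997; Anthony & Bartlett, 1999, Chapter 8). For a family of VC dimension $V$, a sample of size $O(\omega^{-1}(V\log(V/\omega)+\log L))$ meets every member of measure at least $\omega$, with probability at least $1-1/L$ (Haussler & Welzl, 1987).

*Proof of Theorem 5.* It suffices to consider caches with at most $L$ slots. Their error sets

$$\{q:\|g(q)-f(q)\|>\varepsilon\}$$

have VC dimension polynomial in $L,d_k,d_v$. With the stated probability, every cache that passes all protected queries therefore has an error set of cue probability at most $L^{-15}$. Fix such a cache, and let $\mathcal G$ be the complement of its error set.

Put $\rho=(1+\eta)\log L$ and $\mu=L^{-1/p}$. For each $r,t$, averaging gives $t'\in[0,1]$ with $|t-t'|\le1/\rho$ and

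$$\Pr(t'\rho k_r+\xi\notin\mathcal G)\le\rho L^{-14}.$$

The two Gaussian means differ by at most 1. Cauchy–Schwarz applied to their density ratio gives

$$\Pr(t\rho k_r+\xi\notin\mathcal G)\le(e\rho L^{-14})^{1/2}\le L^{-6}.$$

Also, $\|\tilde g\|\le2$ everywhere. At full strength, the original cache retrieves the addressed value:

$$\mathbb E\|f(\rho k_r+\xi)-v_r\|\le2\sum_{s\ne r}\mathbb Ee^{(k_s-k_r)\cdot(\rho k_r+\xi)}\le2Le^{2-\rho(1-\mu)}=o(1).$$

Thus $\|\mathbb E\tilde g(\rho k_r+\xi)-v_r\|\le\varepsilon+\delta/2$ for large $L$.

Let $o=\mathbb E\tilde g(\xi)$ and $R=\{r:\|v_r-o\|>\varepsilon+\delta\}$. Every $r\in R$ has mean response more than $\delta/2$ from $o$. As in Appendix B.5, Theorem 2 with parameter $\delta/4$ gives

$$m\ge\frac{K_V(\varepsilon+\delta)}{(16C_0\rho\log L/\delta^2)^{20p}}\ge\frac{K_V(\varepsilon+\delta)}{(\log L)^{40p+1}}.$$

For the last assertion, take $\rho=(1-\eta)\log L$ and define

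$$A(q)=\frac1L\sum_s e^{k_s\cdot q}(1,v_s),\qquad\bar v=\frac1L\sum_sv_s.$$

We have $\mathbb EA(\xi)=\sqrt e\,(1,\bar v)$. Since $\operatorname{Cov}(e^{k_r\cdot\xi},e^{k_s\cdot\xi})=e(e^{k_r\cdot k_s}-1)$, the total variance of $A(\xi)$ is $O(\mu+1/L)$. Uniformly in $r,t$,

$$\mathbb E\|A(t\rho k_r+\xi)-A(\xi)\|=O(\rho\mu+L^{-\eta})=o(1).$$

The normalized output therefore tends to $\bar v$ in probability. It is bounded, so it also converges in mean square. One slot with value $\bar v$ suffices. $\square$

### B.7 Proof of the query ball certificate

The disjointness matrix is indexed by $a,a'\in\{0,1\}^b$. Its entry is 1 if the supports are disjoint and 0 otherwise. Every real matrix within $1/3$ of it entrywise has rank $2^{\Omega(\sqrt b)}$ (Razborov, 2003; Sherstov, 2011).

*Proof of Theorem 6.* Project the values onto the line through a pair at distance $D$, and rescale that segment to $[0,1]$. Apply the same affine map to the synthetic values. All original scalar values now lie in $[0,1]$, both endpoints occur, and the error is at most $1/5$. After a possible reflection, at least $L/2$ keys have value at least $1/2$. Let $I$ index these keys, and write $k_0$ for a key with value zero.

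Set

$$b=\lceil C_1\log^2L\rceil,\qquad S=\log(200b),\qquad R=1200S\log L,$$

where $C_1$ is a large absolute constant. Choose $c$ small enough that the cosine bound $\mu=c/\log^2L$ satisfies $b\mu\le1/300$. It suffices to rule out $m\le L/(6b)$.

**Step 1: Find a simplex in one cell.** By pigeonhole, one cell $P_j$ contains $3b$ of the points $R(k_0+2bk_r)$ with $r\in I$. No accuracy is required at these points. Split their indices into sets $A$ and $A'$ of sizes $b$ and $2b$. For $z\in[-R/2,R/2]^A$, define

$$q(z)=Rk_0+\sum_{r\in A}(R+z_r)k_r+\left(\frac R2-\frac1{2b}\sum_{r\in A}z_r\right)\sum_{r\in A'}k_r.$$

The coefficients on $A\cup A'$ are nonnegative and sum to $2bR$. Thus $q(z)$ lies in the convex hull of the selected points, and hence in $P_j$. The coefficients on $A'$ are at most $3R/4$. Near orthogonality gives

$$\|q(z)\|=O(R\sqrt b)=O(\log^2L\,\log\log L),$$

so the accuracy assumption applies to $q(z)$.

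**Step 2: Control the original logits.** Each original logit differs from its key's coefficient in $q(z)$ by at most $3bR\mu\le R/100$. Every key outside $A\cup\{0\}$ therefore has logit at least $R/5$ below that of $k_0$. The affine map

$$\zeta(z)=\big((k_r-k_0)\cdot q(z)\big)_{r\in A}$$

satisfies $\|\zeta(z)-z\|_\infty\le R/50$ throughout the cube. Its linear part is consequently within $1/25$ of the identity in the $\ell_\infty$ operator norm. The map is invertible, and the preimage of $[-R/4,R/4]^A$ lies in the original cube. We obtain an affine map

$$Q:[-R/4,R/4]^A\to P_j,\qquad(k_r-k_0)\cdot Q(\zeta)=\zeta_r\quad(r\in A).$$

**Step 3: Encode disjointness.** For $a,a'\in\{0,1\}^A$, use $\zeta_r=S(2a_r+2a'_r-3)$.

If the supports are disjoint, every $\zeta_r\le-S$. The attention weight outside $k_0$ is at most $be^{-S}+Le^{-R/5}\le0.01$, so $f(Q(\zeta))\in[0,0.01]$. If they intersect, some $\zeta_r=S$. The keys in $A$ then carry weight at least $0.99$, so $f(Q(\zeta))\in[0.495,1]$.

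Apply Lemma 1 at $Q(0)$ with $\theta=12S/R=1/(100\log L)$. The matrix

$$M(a,a')=h_{Q(0)}\big(Q(\zeta)-Q(0)\big)$$

agrees with $g(Q(\zeta))$ up to a factor between $e^{-0.01}$ and $e^{0.01}$. Its entries lie in $[-0.21,0.22]$ for disjoint supports and in $[0.29,1.22]$ otherwise. Each exponential factors into a function of $a$ times a function of $a'$, so $\operatorname{rank}M\le m$.

By Weierstrass approximation, a polynomial of some absolute degree $d_0$ is within $1/3$ of 1 on the first interval and within $1/3$ of 0 on the second. Applying it entrywise approximates disjointness with rank at most $(m+1)^{d_0}$. Hence $\sqrt b=O(\log L)$, with a constant independent of $C_1$. This is a contradiction for large $C_1$. $\square$
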